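# Conservative REACT Refits: Exact Asymptotic Minimax Risks for Four Classes of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fit to the Gaussian linear model is conservative for a feature, such as roughness or the number of turning points, if with probability at least α it shows no more of that feature than the true mean has. We determine how much quadratic risk this guarantee adds to that of the monotone REACT fit, as the regression dimension and the residual degrees of freedom tend to infinity at bounded signal-to-noise ratio. For the least favorable lower semicontinuous feature in each of four classes, we find the exact asymptotic minimax risk over Beran's ellipsoids of economical means. On the simplest ellipsoids, the added risk is zero for quasi-convex features. It is α times the maximum squared bias of the minimax linear fit for quasi-concave features, α times its variance for scale-invariant features, and α times their sum for unrestricted features. The fits that attain these bounds are randomized and adapt to the ellipsoid and the variance. We prove their existence but give no efficient algorithm. For the number of turning points in a balanced one-way layout, the added minimax risk over a ball is strictly positive.

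KEY WORDS: confidence set, one-sided inference, Pinsker bound, shrinkage, spherical code.

## 1. INTRODUCTION

A conservative fit is one that does not exaggerate a stated feature of the mean. Beran (2000, Section 3.3) suggested exploring a REACT confidence ball through a smoothest and a roughest refit, and believing the broad features that survive in both. This paper asks how accurate a refit can be when such a belief must be justified.

We use the canonical form of the linear model. The vector $z$ is $N_p(\xi,\sigma^2I)$, and $\hat\sigma^2$ is the independent least squares variance estimator on $n-p$ degrees of freedom. Vectors are multiplied componentwise, $\langle x,y\rangle=\mathrm{ave}(xy)$, and $\|x\|^2=\mathrm{ave}(x^2)$. A possibly randomized fit $\hat\theta$ has risk $R(\hat\theta)=E\|\hat\theta-\xi\|^2$.

Let $\mathcal F_M$ be the set of nonincreasing vectors in $[0,1]^p$. Let $\tilde f\in\mathcal F_M$ minimize
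$$\rho(f)=\mathrm{ave}[\sigma^2f^2+\xi^2(1-f)^2],$$
and write $\rho=\rho(\tilde f)$. As $p$ and $n-p$ increase, the monotone REACT fit has risk $\rho+o(\sigma^2)$, uniformly over $\|\xi\|^2\le\sigma^2r$ (Beran 2000, Theorem 3).

A *feature* is a lower semicontinuous function $\Phi:\mathbb R^p\to\mathbb R$. The fit $\hat\theta$ is *conservative at level* $\alpha$ if
$$P[\Phi(\hat\theta)\le\Phi(\xi)]\ge\alpha\quad\text{for every }\xi\text{ and }\sigma.\tag{1}$$
The standard way to obtain (1) is to minimize $\Phi$ over a confidence set. For the REACT ball, the loss of that minimizer can approach $4\rho$, the geometrical loss in Beran's Theorem 7.

We show that risk $\rho+\alpha\Delta+o(\sigma^2)$ is attainable, with $\Delta$ as in the table. For the least favorable feature in each class, this is asymptotically minimax over every ellipsoid in Beran's Theorem 5. The last column gives the limiting minimax risk over
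$$B(r,b,\sigma^2)=\{\xi:\|\xi\|^2\le\sigma^2r,\ \xi_i=0\text{ for }i>bp\},$$
where the unconstrained value is $\nu=\sigma^2rb/(r+b)$.

| Class of features | Example | $\Delta$ | Minimax risk over $B(r,b,\sigma^2)$ |
|---|---|---|---|
| Quasi-convex | roughness (smoothest refit) | $0$ | $\nu$ |
| Quasi-concave | minus roughness (roughest refit) | $\mathrm{ave}[\xi^2(1-\tilde f)^2]$ | $\nu[1+\alpha b/(r+b)]$ |
| Scale-invariant | number of turning points | $\rho[1-\rho/\mathrm{ave}(\xi^2)]$ | $\nu[1+\alpha r/(r+b)]$ |
| Unrestricted | lying outside a closed set | $\rho$ | $\nu(1+\alpha)$ |

Here $\Delta=0$ when $\xi=0$. The upper bounds involve three steps:

1) *Splitting.* Add and subtract artificial noise, creating a working copy of $z$ and a much noisier checking copy.

2) *Probing.* Put a few linear queries to the checking copy, and minimize $\Phi$ over the means that agree with both copies.

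3) *Refitting.* Move the minimizer toward the REACT fit in a way that cannot increase $\Phi$.

Section 2 describes these steps, relates them to earlier work, and gives two examples. Section 3 states and proves the theorems.

## 2. PROCEDURE AND EXAMPLES

### 2.1 Classes of features

A feature is *quasi-convex* if every set $\{\Phi\le c\}$ is convex. It is *quasi-concave* if every set $\{\Phi>c\}$ is convex. It is *scale-invariant* if $\Phi(t\theta)=\Phi(\theta)$ for all $t>0$, in which case semicontinuity gives $\Phi(0)\le\Phi(\theta)$.

For a quasi-concave feature, separating $\theta$ from the open convex set $\{\Phi>\Phi(\theta)\}$ yields a vector $\omega(\theta)$ with $\|\omega(\theta)\|=1$ such that
$$\langle\omega(\theta),x-\theta\rangle\ge0\quad\text{implies}\quad\Phi(x)\le\Phi(\theta).\tag{2}$$
For the other classes, put $\omega=0$.

### 2.2 Plausible means

Let $w=\min(p,n-p)^{-1/10}$ and $L=\lceil145/w^2\rceil$. Draw $g\sim N_p(0,I)$ independently of the data and set
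$$u=z+w^2\hat\sigma g,\qquad u^*=z-w^{-2}\hat\sigma g.$$
A *query* is a vector $h$ that depends measurably on $u$, $\hat\sigma$ and the earlier answers. Its *answer* is $\langle h,u^*\rangle$. At most $L$ queries will be made.

Write $[x]=\max_k|p^{-1}\sum_{i\le k}x_i|$. Call $\theta$ *plausible* if
$$[(u-\theta)^2-\hat\sigma^2]\le w\hat\sigma^2,\qquad[\theta(u-\theta)]\le w\hat\sigma\|\theta\|,\qquad[\omega(\theta)(u-\theta)]\le w\hat\sigma,\tag{3}$$
and if, for each query made so far,
$$|\langle h,u^*-\theta\rangle|\le w\hat\sigma\|h\|.\tag{4}$$

Fix a finite set $S$ of candidate means. Section 3.2 removes this restriction. The *simplest plausible mean* minimizes $\Phi$ over the plausible members of $S$, with ties broken in a fixed order. If there are none, we use $u$ instead, with $\omega=0$. Either way, it lies within $2\hat\sigma$ of $u$.

### 2.3 Refitting

Let $f\in\mathcal F_M$ minimize the estimated risk
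$$\hat\rho(f)=\mathrm{ave}[\hat\sigma^2f^2+(u^2-\hat\sigma^2)(1-f)^2].$$
Thus $fu$ is the monotone REACT fit to the working copy. From the simplest plausible mean $\theta$, form
$$x=\begin{cases}fu+(1-f)\theta+w\hat\sigma\,\omega(\theta)&\text{(quasi-concave)},\\ t\theta&\text{(scale-invariant)},\\ \theta&\text{(unrestricted)}.\end{cases}\tag{5}$$
Here $t=\|fu\|^2/(\|fu\|^2+\hat\rho(f)_+)$, with $0/0=1$. The first line of (5) corrects the REACT fit for the bias it would have if $\theta$ were the truth. The queries, specified in Section 3.2, keep the correction from pointing systematically away from $\xi$.

For a quasi-convex feature, start with $x$ equal to the simplest plausible mean and repeat the following step. Query $h=x-fu$ and find the new simplest plausible mean $\theta$. If $\langle x-\theta,h\rangle\le w\hat\sigma^2$, report $x$. Otherwise replace $x$ by $x+(w/16)(\theta-x)$.

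### 2.4 Connections

*One-sided inference.* Donoho (1988) developed lower confidence bounds for semicontinuous functionals by minimizing them over a confidence set. Davies and Kovac (2001) and Frick, Munk and Sieling (2014) fitted regressions having few extrema or jumps subject to multiscale constraints. Donoho (1995) showed that soft thresholding is conservative for a whole scale of smoothness norms at once. The error bounds for these fits carry logarithmic factors. Euclidean confidence balls (Li 1989; Beran and Dümbgen 1998; Baraud 2004) bound the loss of their simplest element by their squared diameter. We treat one feature at a time and obtain exact constants, which we have not found in earlier work.

*Posterior sampling.* A draw from the posterior has twice the Bayes risk. This fact underlies the Kolmogorov sampler of Donoho (2002) and the perception-distortion bound of Blau and Michaeli (2018), and it motivates our construction. Louis (1984) and Jaffe, Ignatiadis and Sen (2025) studied estimates constrained to match moments or the distribution of a prior. Requirement (1), by contrast, must hold at every $\xi$.

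*Borrowed tools.* Splitting a Gaussian observation by artificial noise appears in Nemirovski (2000). The iteration in Section 2.3 is a form of the Frank and Wolfe (1956) method. The martingale step in Section 3.2 is an energy-increment argument of the kind used by Frieze and Kannan (1999). That good codes imitate a Gaussian prior in mean squared error is known in information theory; see Merhav, Guo and Shamai (2010).

### 2.5 Two probes of the confidence ball

Take $\sigma=1$, let $\|\xi\|$ stay bounded, and let $p/(n-p)$ converge. By Beran's Theorem 7, the REACT confidence ball $\hat C$ satisfies
$$\sup_{\theta\in\hat C}\|\theta-\xi\|^2=4\rho+o_P(1).\tag{6}$$

*The simplest element can be inefficient.* For the concave feature $\Phi(\theta)=-\|\theta-\xi_0\|$, the minimizer over $\hat C$ is the point farthest from $\xi_0$. Its loss at $\xi=\xi_0$ is $4\rho+o_P(1)$.

*Rescaled-variance refits can share a false feature.* Let $k=\lfloor bp/2\rfloor$. Set $\xi_i=10$ for $k<i\le2k$ and $\xi_i=0$ otherwise, so that $\rho\le2k/p$. Every rescaled-variance refit has the form $fz$ with $f\in\mathcal F_M$. If it lies in $\hat C$, then (6), applied to the coordinates $k<i\le2k$, gives
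$$10-f_k\sqrt{101}\le\sqrt8+o_P(1).$$
Hence $f_k\ge0.7$ with probability tending to one. All such refits then have sum of squares at least $k/3$ in the first $k$ coordinates, where the mean vanishes. This sum of squares is a convex feature, so a conservative refit for it exists at no asymptotic cost.

## 3. SUPPORTING ASYMPTOTICS

Fix $\alpha\in(0,1)$ and one of the four classes, with $\Delta$ as in the table.

### 3.1 Minimax bounds

Fix $r>0$, $b\in(0,1]$ and $\sigma>0$. For each $p$, let $a\in[1,\infty]^p$ be nondecreasing, with $a_i=1$ for $i\le bp$. Put
$$E_p=\{\xi:\mathrm{ave}(a\xi^2)\le\sigma^2r\},$$
with the convention $\infty\cdot0=0$. Define
$$M_p=\sup_\Phi\inf_{\hat\theta}\sup_{\xi\in E_p}R(\hat\theta),\qquad K_p=\sup_{\xi\in E_p}(\rho+\alpha\Delta),$$
where $\Phi$ ranges over the class and $\hat\theta$ ranges over fits satisfying (1).

**Theorem 1.** *For each of the four classes, $\liminf_{p\to\infty}(M_p-K_p)\ge0$. This holds even if $\sigma$ is known and (1) is required only on $E_p$.*

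The least favorable features are built from codes. In the following lemma, $|\cdot|$ is the unnormalized Euclidean norm.

**Lemma 1.** *Let $v,\delta>0$ and $f=v/(1+v)$. There are finite sets $A_k\subset\{x\in\mathbb R^k:|x|^2=kv\}$ such that, if $\xi$ is uniform on $A_k$ and $z\mid\xi\sim N_k(\xi,I)$, then*
$$E|E(\xi\mid z)-fz|^2=o(k),\qquad P\Big[\max_{x\in A_k}|x'z|>(1+\delta)kv\Big]\to0.\tag{7}$$

*Proof.* Choose $s>1$ and $c\in(0,1)$ with $sv/(1+sv)<c^2<(1+\delta)^2f$. Let $\varepsilon\sim N_k(0,I)$. The coding theorem for equal-power codes (Shannon 1959) gives sets $A_k$ on the stated sphere with
$$\log\#A_k=(k/2)\log(1+sv)+o(k),$$
such that $\xi$ can be recovered from $\sqrt s\,\xi+\varepsilon$ with error probability tending to zero.

Let $I(t)$ and $m(t)$ be the mutual information and the minimum mean squared error for the observation $\sqrt t\,\xi+\varepsilon$. Fano's inequality gives $I(s)\ge(k/2)\log(1+sv)-o(k)$. The identity of Guo, Shamai and Verdú (2005) states that $2I(t)=\int_0^tm$. The function $m$ is nonincreasing, and linear estimation gives $m(t)\le kv/(1+tv)$. Therefore
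$$\int_0^s\Big\{\frac{kv}{1+tv}-m(t)\Big\}\,dt=o(k),$$
with a nonnegative integrand.

It follows that $I(1)=(k/2)\log(1+v)-o(k)$. Bounding $m(1)$ below by the average of $m$ over $[1,s']$, and then letting $s'\downarrow1$, also gives $m(1)=kf-o(k)$. Since $E|fz-\xi|^2=kf$, the first part of (7) follows.

The Kullback–Leibler divergence of the law of $z$ from $Q=N_k(0,(1+v)I)$ is
$$D=(k/2)\log(1+v)-I(1)=o(k).$$
Let $F$ be the event that $|x'z|\ge c|x||z|$ for some $x\in A_k$. The usual bound on the area of a spherical cap gives
$$Q(F)\le2\,\#A_k\,(1-c^2)^{(k-1)/2},$$
which is exponentially small. Hence $P(F)\le(D+\log2)/\log(1/Q(F))\to0$. Together with $|z|^2/k\to1+v$ in probability, this proves the second part. ∎

*Proof of Theorem 1.* Take $\sigma=1$.

*Step 1: Variance profiles.* For a nonnegative vector $y$, put $f=y/(1+y)$. In the order of the table, define $\Psi(y)$ to be
$$\mathrm{ave}f,\qquad\mathrm{ave}[f+\alpha f(1-f)],\qquad\mathrm{ave}f\Big\{1+\alpha\Big(1-\frac{\mathrm{ave}f}{\mathrm{ave}\,y}\Big)\Big\},\qquad(1+\alpha)\,\mathrm{ave}f,$$
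with $\Psi(0)=0$. The map $y\mapsto y/(1+y)$ is concave. The map $x\mapsto x+\alpha x(1-x/s)$ is concave on $[0,s]$, with slope in $[0,2]$. So averaging $y$ over blocks cannot decrease $\Psi$. Also, altering a fraction $q$ of the components while preserving $\mathrm{ave}\,y$ changes $\Psi$ by at most $2q$.

For $\xi\in E_p$, let $y$ be the nonincreasing least squares fit to $\xi^2$. It averages $\xi^2$ over its runs of constancy, and its partial sums dominate those of $\xi^2$. Thus $\mathrm{ave}(cy)\le\mathrm{ave}(c\xi^2)$ for nondecreasing $c$, with equality if $c$ is constant on the runs. Taking $c=(1-f)^2$ for $f\in\mathcal F_M$, and then $c=a$, gives
$$\tilde f=y/(1+y),\qquad\rho+\alpha\Delta=\Psi(y),\qquad\mathrm{ave}(ay)\le r.\tag{8}$$

*Step 2: Reduction to blocks.* Choose such a $y$ with $\Psi(y)=K_p-o(1)$. Fix an integer $J>1/b$ and form $J$ consecutive blocks of length $k=\lfloor p/J\rfloor$. Because $y$ is nonincreasing, setting the leftover coordinates to zero changes $\Psi$ by $o(1)$.

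Let $\bar y_j$ be the block averages. Define a blockwise constant vector $v$ by
$$v_1=\bar y_1+\bar y_2,\qquad v_j=\bar y_{j+1}\quad(1<j<J),\qquad v_J=0.$$
Step 1 gives $\Psi(v)\ge K_p-4/J-o(1)$. Since $a$ is nondecreasing and equals one on the first block, (8) shows that every vector with block mean squares $v_j$ and zero leftover coordinates lies in $E_p$.

The $v_j$ are bounded. Along a subsequence of any given subsequence they converge, and we may replace them by fixed values that are zero or slightly below their limits. As $J$ is arbitrary, it suffices to show that $\liminf\{M_p-\Psi(v)\}\ge0$ for such fixed values, not all zero.

*Step 3: The prior.* Let $A\subset E_p$ be the product of the codes from Lemma 1, using $\{0\}$ where $v$ vanishes. Draw $\xi$ uniformly from $A$. For the rest of the proof, put
$$f=v/(1+v),\qquad s=\mathrm{ave}\,v,\qquad\rho_0=\mathrm{ave}f,\qquad B_0=\mathrm{ave}[f(1-f)].$$
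Let $\bar\xi=E(\xi\mid z)$. By (7), $E\|\bar\xi-fz\|^2\to0$, and every fit has average risk
$$\rho_0+E\|\hat\theta-\bar\xi\|^2+o(1).\tag{9}$$
Moreover $\|fz\|^2=s-\rho_0+o_P(1)$. With probability tending to one,
$$|\langle cx,z\rangle|\le(1+\delta)\,\mathrm{ave}(cv)\tag{10}$$
for all $x\in A$ and all nonnegative blockwise constant $c$.

*Step 4: The features.* Equation (9) already settles the quasi-convex class. For the others, we bound the distance from $fz$ to any $\theta$ with $\Phi(\theta)\le\Phi(\xi)$.

For the unrestricted class, let $\Phi$ be zero on $A$ and one elsewhere. Then $\theta\in A$, and (10) gives
$$\|\theta-fz\|^2\ge s-2(1+\delta)(s-\rho_0)+(s-\rho_0)-o_P(1)=\rho_0-O(\delta)-o_P(1).$$

For the scale-invariant class, let $\Phi$ be zero on the lines spanned by the members of $A$ and one elsewhere. Projecting $fz$ onto each line gives
$$\|\theta-fz\|^2\ge(s-\rho_0)-\frac{(1+\delta)^2(s-\rho_0)^2}{s}-o_P(1)=\rho_0\Big(1-\frac{\rho_0}{s}\Big)-O(\delta)-o_P(1).$$

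For the quasi-concave class, let $\Phi=-V$, where $V$ is the seminorm
$$V(\theta)=\max_{x\in A}|\langle(1-f)x,\theta\rangle|.$$
Its Lipschitz constant is $\sqrt{B_0}$. We have $V(\theta)\ge V(\xi)\ge\rho_0$, whereas (10) gives $V(fz)\le(1+\delta)(\rho_0-B_0)$. Hence $\|\theta-fz\|^2\ge B_0-O(\delta)$.

A conservative fit obeys the relevant bound with probability at least $\alpha-o(1)$. Insert this in (9), use $E\|\bar\xi-fz\|^2\to0$, and let $\delta\downarrow0$. ∎

### 3.2 Adaptation

**Theorem 2.** *Suppose that $n-p\to\infty$ as $p\to\infty$. There are numbers $\beta_p\to0$ with the following property. For any sequence of features in the given class, there exist randomized fits, conservative at level $1-\beta_p$, such that for every $r>0$,*
$$\limsup_{p\to\infty}\ \sup_{\sigma>0,\ \|\xi\|^2\le\sigma^2r}\sigma^{-2}\{R(\hat\theta)-\rho-\Delta\}\le0.\tag{11}$$
*There also exist fits, conservative at level $\alpha$ for all large $p$, that satisfy (11) with $\alpha\Delta$ in place of $\Delta$.*

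We need two lemmas. Let $G$ be the event that $|\hat\sigma^2/\sigma^2-1|\le w^2$ and that $\xi$ is still plausible after the last query.

**Lemma 2.** *If $p$ and $n-p$ tend to infinity, then $P(G^c)\le\beta_p\to0$, uniformly over parameters, features and ways of making at most $L$ queries.*

*Proof.* Chebyshev's inequality handles $\hat\sigma^2$, because $(n-p)w^4\to\infty$. Condition on a value of $\hat\sigma$ in the stated range. The components of $u-\xi$ are then independent centered normals with variance $\hat\sigma^2(1+O(w^2))$. By Kolmogorov's inequality, (3) fails at $\theta=\xi$ with probability $O(1/(pw^2))$.

The covariance of $u_i$ and $u_i^*$ is $\sigma^2-\hat\sigma^2$. Thus
$$u^*-\xi=c(u-\xi)+\zeta,\qquad|c|\le w^2,$$
where $\zeta$ is independent of $u$ and has independent centered normal components with common variance $O(\sigma^2w^{-4})$.

Condition on $u$ as well. Each answer reveals at most one new coordinate of $\zeta$, in an orthogonal direction determined by the earlier answers. The projection $\zeta_0$ of $\zeta$ onto the span of the queries therefore satisfies
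$$E\|\zeta_0\|^2=O(\sigma^2L/(pw^4))=o(\sigma^2w^2).$$
When (3) holds at $\xi$, each query obeys $|\langle h,u^*-\xi\rangle|\le\|h\|(2w^2\hat\sigma+\|\zeta_0\|)$. Markov's inequality now gives (4). ∎

**Lemma 3.** *Fix $p$, $n$, a feature $\Phi$, a number $\beta$, and a real function $\gamma$ on a nonempty set $\Omega_0$ of parameters $(\xi,\sigma)$. Suppose that, for every finite parameter set $\Omega$ and every prior $\mu$ on $\Omega\cap\Omega_0$, some fit with finite risk on $\Omega$ satisfies*
$$P[\Phi(\hat\theta)>\Phi(\xi)]\le\beta\ \text{ on }\Omega,\qquad\int\{\sigma^{-2}R(\hat\theta)-\gamma\}\,d\mu\le0.$$
*Then some fit is conservative at level $1-\beta$ and has $\sigma^{-2}R\le\gamma$ throughout $\Omega_0$.*

*Proof.* Fix $\Omega$ meeting $\Omega_0$. The fits with finite risk that satisfy the probability constraint on $\Omega$ form a convex set. By the separating hyperplane theorem, for each $\epsilon>0$ one of them has $\sigma^{-2}R\le\gamma+\epsilon$ on $\Omega\cap\Omega_0$.

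We now use a standard compactness result (Le Cam 1955; Brown 1986, Appendix to Chapter 4). In a dominated model with a compact metric action space, the randomized rules are weakly compact, and the risk under a nonnegative lower semicontinuous loss is lower semicontinuous in the rule.

Add a point at infinity to $\mathbb R^p$. At that point, set quadratic loss equal to $\infty$ and the loss $1\{\Phi(\theta)>\Phi(\xi)\}$ equal to zero. Both losses are lower semicontinuous. The closed sets of rules indexed by $(\Omega,\epsilon)$ have the finite intersection property, so some rule belongs to all of them. It has finite risk at a point of $\Omega_0$. Since the sampling distributions are mutually absolutely continuous, it takes finite values almost surely under each of them. ∎

*Proof of Theorem 2.* We apply Lemma 3 with $\Omega_0=\{\|\xi\|^2\le\sigma^2/w\}$. Given $\Omega$ and $\mu$, let $S$ consist of the means in $\Omega$, and use the fit $x$ of Section 2.3. All remainders below are uniform in $\Phi$, $\Omega$ and $\mu$.

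*Step 1: Deterministic bounds.* The derivative of $p\hat\rho$ with respect to $f_i$ is $2\{\hat\sigma^2-(1-f_i)u_i^2\}$. Vary $f$ on one of its maximal runs of constancy. This shows that $f<1$ and that
$$\sum_{\text{run}}\{(1-f_i)u_i^2-\hat\sigma^2\}\le0,\quad\text{with equality unless }f=0\text{ on the run}.\tag{12}$$
Hence $\|u-fu\|\le\hat\sigma$. Also $\hat\rho(f)\le\hat\sigma^2$, which gives $(1-t)\|u\|\le3\hat\sigma/2$. In all four cases, therefore, $\|x-u\|\le4\hat\sigma$. By the Cauchy–Schwarz inequality, $G^c$ contributes $O(\sigma^2\beta_p^{1/2})$ to the risk, provided that at most $L$ queries are made.

*Step 2: Conservativeness.* Let the parameter lie in $\Omega$. On $G$, every simplest plausible mean $\theta$ has $\Phi(\theta)\le\Phi(\xi)$. This inequality passes to convex combinations for a quasi-convex feature, and to $t\theta$ for a scale-invariant one. For a quasi-concave feature, summation by parts and (3) give
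$$\langle\omega(\theta),x-\theta\rangle=\langle\omega(\theta),f(u-\theta)\rangle+w\hat\sigma\ge0,$$
so (2) applies. In every case $\Phi(x)\le\Phi(\xi)$ on $G$.

*Step 3: Inner products.* Work on $G$, at a parameter in $\Omega\cap\Omega_0$. Every plausible $\theta$ has $\|\theta\|=O(\sigma w^{-1/2})$. If $\psi$ is a bounded vector of bounded total variation, summation by parts in (3) shows that
$$\mathrm{ave}(\psi\theta^2)\ \text{ and }\ \mathrm{ave}(\psi\theta u)\quad\text{both equal}\quad\mathrm{ave}\{\psi(u^2-\hat\sigma^2)\}+O(\sigma^2w^{1/2}).\tag{13}$$
Taking $\theta=\xi$ shows that $\hat\rho(\cdot)-\rho(\cdot)=O(\sigma^2w^{1/2})$ uniformly on $\mathcal F_M$. Since $\mathcal F_M$ is convex,
$$\mathrm{ave}\{(f-\tilde f)^2(\xi^2+\sigma^2)\}\le\rho(f)-\rho=O(\sigma^2w^{1/2}).$$

Put $e=\xi-fu$, and let $\approx$ denote equality up to $O(\sigma^2w^{1/4})$. The last two displays yield
$$\|e\|^2\approx\hat\rho(f)_+\approx\rho,\qquad\|(1-f)\xi\|^2\approx\|(1-\tilde f)\xi\|^2.\tag{14}$$
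Suppose next that $\psi$ is a quadratic polynomial in $f$, with bounded coefficients and no constant term. Then (12) and (13) give
$$\langle\psi u,e\rangle\approx\mathrm{ave}[\psi\{(1-f)u^2-\hat\sigma^2\}]=0.\tag{15}$$

*Step 4: Quasi-convex features.* Throughout the iteration, $\|x-\theta\|\le4\hat\sigma$ and $\|h\|\le3\hat\sigma$. Each update lowers $\|h\|^2$ by at least $w^2\hat\sigma^2/16$, so the iteration stops within $L$ queries.

On $G$, both $\theta$ and $\xi$ satisfy (4). At termination, therefore, $\langle x-\xi,h\rangle\le7w\hat\sigma^2$. Since $-e=(x-\xi)-h$,
$$\|x-\xi\|^2\le\|e\|^2+14w\hat\sigma^2\approx\rho.$$

*Step 5: Loss in the other three classes.* Omit the term $w\hat\sigma\omega(\theta)$, which changes the loss on $G$ by $O(\sigma^2w)$. Then (5) reads $x=fu+H(\theta)$, where
$$H(\theta)=\phi(\theta-fu)+\psi u.$$
In the order of (5), the pair $(\phi,\psi)$ is $(1-f,\,f(1-f))$, or $(t,\,-(1-t)f)$, or $(1,0)$. In each case $0\le\phi\le1$, and $\phi$ depends only on $(u,\hat\sigma)$.

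By (13), $\|H(\theta)\|^2\approx\|H(\xi)\|^2$. In the first and third cases, (14) gives $\|H(\xi)\|^2\approx\Delta$. In the second case, (14) and (15) give $\|fu\|^2\approx\|\xi\|^2-\rho$ and
$$\|H(\xi)\|^2\approx t^2\hat\rho(f)_++(1-t)^2\|fu\|^2=\frac{\|fu\|^2\hat\rho(f)_+}{\|fu\|^2+\hat\rho(f)_+}\approx\Delta.$$
The last step uses the fact that $(c,d)\mapsto cd/(c+d)$ is Lipschitz on $[0,\infty)^2$. Expanding $x-\xi=H(\theta)-e$ and applying (15) now yields
$$\|x-\xi\|^2\approx\rho+\Delta-2\langle\phi(\theta-fu),e\rangle.\tag{16}$$

*Step 6: Choice of queries.* It remains to control the inner product in (16). Expectations now include the prior $\mu$. Let $\tilde e=e/\hat\sigma$ if $\|e\|\le3\hat\sigma$, and let $\tilde e=0$ otherwise. The first alternative holds on $G$. Define recursively
$$h_j=E(\tilde e\mid u,\hat\sigma,\text{ the first }j-1\text{ answers}),$$
and let the $j$th query be $\phi h_j$.

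The $h_j$ form a martingale with $\|h_j\|\le3$. Hence some nonrandom $j\le L$ satisfies
$$E\|h_{j+1}-h_j\|^2\le9/L\le w^2.$$
Stop after that query, and let $\theta$ be the simplest plausible mean. The vector $d=\phi(\theta-fu)/\hat\sigma$ has $\|d\|\le3$ and depends only on $u$, $\hat\sigma$ and the first $j$ answers. Thus
$$E\langle d,\tilde e\rangle=E\langle d,h_{j+1}\rangle\ge E\langle d,h_j\rangle-3w.$$

On $G$, applying (4) to both $\theta$ and $\xi$ gives $|\langle d-\phi\tilde e,h_j\rangle|\le6w$. Off $G$, this quantity is at most 18. Finally,
$$E\langle\phi\tilde e,h_j\rangle=E\langle\phi h_j,h_j\rangle\ge0.$$
Therefore $E\langle d,\tilde e\rangle\ge-9w-18\beta_p$.

On $G$, the inner product in (16) equals $\hat\sigma^2\langle d,\tilde e\rangle$, and $\hat\sigma^2/\sigma^2=1+O(w^2)$. Since $|\langle d,\tilde e\rangle|\le9$ always, (16) and Step 1 give
$$\int\sigma^{-2}\{R(x)-\rho-\Delta\}\,d\mu\le C(w^{1/4}+\beta_p^{1/2})$$
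for an absolute constant $C$. Step 4 gives the same bound for quasi-convex features. Lemma 3 now proves (11).

For level $\alpha$, use this fit with probability $\alpha/(1-\beta_p)$ and the monotone REACT fit otherwise. ∎

### 3.3 Effect of the class of features

**Theorem 3.** *Suppose that $n-p\to\infty$ as $p\to\infty$. For each of the four classes and each sequence of ellipsoids in Section 3.1, $M_p-K_p\to0$. When $E_p=B(r,b,\sigma^2)$, the limits of $M_p$ are those in the table.*

*Proof.* The first assertion combines Theorems 1 and 2. For the second, take $\sigma=1$. The vector $y$ in (8) vanishes beyond $\lfloor bp\rfloor$. Averaging it over the first $\lfloor bp\rfloor$ coordinates cannot decrease $\Psi$, and $\Psi$ increases with the common value. The largest permitted value tends to $r/b$, which corresponds to $f=r/(r+b)$. Substitution gives the table. ∎

Three consequences deserve notice.

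(a) For a single feature, the factor four in (6) can always be reduced to two, with confidence level tending to one. At level $\alpha$, no factor below $1+\alpha$ works for all features.

(b) The smoothest and roughest refits have different prices. For any convex roughness measure, Theorem 2 supplies two fits whose roughnesses bracket the true value with probability tending to one. The smoother fit loses nothing to REACT asymptotically. The rougher fit has asymptotic risk at most $\sigma^2\mathrm{ave}[1-(1-\tilde f)^2]$, which never exceeds the least squares risk.

(c) Basis economy affects the classes in opposite ways. When $b$ is small relative to $r$, roughest refits are nearly free, while the worst scale-invariant feature costs nearly the full factor $1+\alpha$. When $r$ is small relative to $b$, the roles are reversed.

### 3.4 Turning points

The features used in Theorem 1 are artificial, and a particular feature may cost less than the worst in its class. The last theorem shows that the most familiar feature of a scatterplot fit still has a positive price.

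In a balanced one-way layout, let $N$ count the sign changes among successive differences of the cell means, after deleting zero differences. This feature is lower semicontinuous and scale-invariant.

**Theorem 4.** *For every $r>0$ and $\alpha\in(0,1)$, there is a $c>0$ such that every sequence of fits conservative for $N$ at level $\alpha$ satisfies*
$$\liminf_{p\to\infty}\ \sup_{\|\xi\|^2\le\sigma^2r}R(\hat\theta)\ge\sigma^2\Big(\frac r{1+r}+c\Big).$$
*This holds even if $\sigma$ is known.*

*Proof.* Take $\sigma=1$. The ball is rotation invariant, so we may use coordinates proportional to the cell means. We may also assume $\|\hat\theta\|^2\le r$, because radial projection onto the ball preserves $N$ and does not increase loss at points of the ball.

Fix a small $h>0$. Draw independent $x_i\sim N(0,v)$. Whenever $|x_{2j}-x_{2j-1}|<\sqrt2\,h$, replace both members of the pair by their average, and call the result $\xi$. Choose $v$ so that $\|\xi\|^2\to r-h^6$ in probability. Then $v\to r$ as $h\to0$. Put $f=v/(1+v)$. Constants below depend only on $r$, and limits are in $p$ with $h$ fixed.

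*The posterior mean is nearly linear.* In the orthonormal sum and difference coordinates of a pair, only the difference is altered. Its noisy observation has density
$$q_h(t)=q(t)+\int_{-h}^h\{\varphi(t)-\varphi(t-s)\}\,\pi(ds),$$
where $\varphi$ and $q$ are the $N(0,1)$ and $N(0,1+v)$ densities and $\pi=N(0,v)$. The first-order Taylor term integrates to zero, and $q$ has heavier tails than $\varphi$. Hence the integral and its derivative are both $O(h^3q(t)/(1+|t|))$.

The posterior mean $t+q_h'(t)/q_h(t)$ is therefore $ft+O(h^3)$, uniformly in $t$. Writing $\bar\xi=E(\xi\mid z)$, we obtain $\|\bar\xi-fz\|^2=O(h^6)$.

*The linear fit has too many turning points.* By the law of large numbers, $N(x)/p\to2/3$. The density bound likewise gives $N(fz)/p\to2/3+O(h^3)$.

With probability at least a constant multiple of $h$, a given pair is merged and the three differences of $x$ around it alternate in sign. Deleting the middle sign then removes two turning points. A difference between neighboring pairs changes sign under merging only with probability $O(h^2)$, and altering one sign changes $N$ by at most two. Hence, for some $c_1>0$ and all small $h$,
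$$P[N(fz)-N(\xi)\ge4c_1hp]\to1.$$

*Removing them is costly.* On this event, if $N(\hat\theta)\le N(\xi)$, then at least $2c_1hp$ differences of $\hat\theta$ fail to share the sign of the corresponding differences of $fz$. The latter have uniformly bounded densities. For small enough $c_2>0$, at most $c_1hp$ of them are smaller than $c_2h$ in magnitude, with probability tending to one. Since the difference operator has norm at most two,
$$E\|\hat\theta-fz\|^2\ge\alpha c_1c_2^2h^3/4-o(1).$$

Finally, conditioning on the data gives
$$E\|\hat\theta-\xi\|^2\ge E\|fz-\xi\|^2+\tfrac12E\|\hat\theta-fz\|^2-2E\|\bar\xi-fz\|^2.$$
The right side is at least $r/(1+r)+\alpha c_1c_2^2h^3/8-O(h^6)-o(1)$. The prior mass outside the ball tends to zero and the loss has bounded second moment, so that part contributes $o(1)$. Taking $h$ small completes the proof. ∎

Under the conditions of Theorem 2, the limiting factor by which conservativeness for $N$ inflates the minimax risk over this ball is thus greater than one and at most $1+\alpha r/(1+r)$. Its exact value is not determined here.
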